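# Capacity of Circuits with Missing and Miswired Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A miswired connection still carries a signal, so one may hope to recover its value by inspecting the finished chip and adapting the logic and the code to it. We determine how far this is possible in deep feed-forward pipelines with finite signal alphabets, in which every connection is transiently missing with a fixed probability α > 0. Stages may apply arbitrary logic, but keep no memory between uses. They are programmed with b bits per wire after the whole wiring is known, and the encoder and decoder are unrestricted.

For every independent wiring process, we prove that the wires landing on terminals of prior probability at most 1/B add only O((b+1)/log B) to the rate, with overwhelming probability, once the depth is at least of order log³ B. When a fraction β of the wires is crossed at random within bundles of growing size B, and the depth is subexponential in the width, the capacity is exactly (1−β)C for 1 ≤ b = o(log B). Here C is the capacity of one wire. We also find the exact exponent of the manufacturing yield, and show that randomly wired layered circuits of bounded fan-in need logarithmic redundancy under every code. If connections are instead permanently missing and otherwise noiseless, crossing them costs no capacity.

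**Index Terms:** Capacity, fault-tolerant computing, miswiring, self-assembly, yield.

## I. Introduction

Reliable circuits can be built from unreliable components by replication [3]. Taylor showed that information can even be preserved at a positive rate, by repeatedly decoding a low-density parity-check (LDPC) code [4]. Such constructions presume that the intended wiring is the one that gets built, an assumption questioned by Elias [2] and briefly examined in [5].

Chang, Chatterjee, and Varshney [1] took up this question for message-passing decoders. They found that decoding thresholds degrade smoothly when connections are missing, and that permanent and transient failures give the same density evolution. They left open the case of circuits that are both miswired and noisy, and asked for architectures that remain reliable under miswiring.

This paper gives the limit for all feed-forward architectures of a given width. We follow the premise of defect-tolerant design [6]: the chip is mapped after fabrication and then programmed to suit its defects. We also let the code be tailored to the individual chip. The encoder and decoder thus know where every wire went, and the question is whether a wire that went to the wrong place can be put to use.

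The answer depends on the kind of missing connection. Consider binary wires with detectable missing connections, and let a fraction β of the wires be crossed within large bundles of size B. For the range of depths specified in Sec. V, we obtain the following capacities per wire.

| Missing connections | Programming bits per wire | Capacity |
|---|---|---|
| permanent | $0$ | $1-\alpha$ |
| transient | $1\le b=o(\log B)$ | $(1-\alpha)(1-\beta)$ |
| transient | $c\log B$, with $0<c\le\beta$ | between $(1-\alpha)(1-\beta+c)$ and $(1-\alpha)(1-\beta+c/\alpha)$ |

Any positive rate of transient failure therefore makes a crossed wire worth no more than an absent one. To do better, the chip must store a constant fraction of its own wiring diagram. The converse behind these statements holds for general wiring processes, and also for undetectable failures and binary symmetric noise.

Several earlier models are related.

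* In noisy permutation channels [7], [8], the permutation is hidden from the decoder. Here it is known, and a single permuted link loses nothing.
* Oblivious relays [9] do not know the codebook, and the relays of [10] have bounded blocklength. Our stages process whole blocks and receive advice that depends on the entire chip.
* Randomly wired noisy circuits are analyzed in [11], [12], for one bit or a few inputs, with gate functions that are generally fixed before the wiring. We bound the total information when every gate is optimized afterwards.
* Redundant elements for repair after testing are studied in [13].
* The classical logarithmic lower bound on redundancy [14] comes from reading unencoded inputs, and the bound of [15] concerns linear codes with constant-depth logical gates. Our logarithmic bound allows any encoding, and its cause is the random wiring.

The converse tracks the information that the signal in each cable has about the downstream wiring and the final output. On miswired connections, each cable destroys a fraction α of this information, and only an atypical wiring can replenish it. We then run about log B copies of the signal through the same chip, which multiplies the throughput without making the wiring any less typical. The contraction step is standard for noisy circuits [16]. Using repeated instances to overcome bounded advice is an idea from non-uniform cryptography; see, for example, [17].

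Sec. II defines the model and Sec. III collects three tools. Sec. IV proves the general converse, and Sec. V finds the capacity with crossed wires. Sec. VI treats yield and self-assembly, and Sec. VII concludes.

## II. Background

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

### A. Pipelines

A pipeline of width $N$ and depth $T$ has $T$ cables, each with $N$ terminals and $N$ wires. The wiring of cable $t$ is a map $\omega_t:[N]\to[N]$, meaning that wire $e$ reads terminal $\omega_t(e)$. A *chip* is a wiring $\omega=(\omega_1,\dots,\omega_T)$.

The terminals of cable $t$ hold $Z_t\in\mathcal X^N$. Its wires carry
$$X_t(e)=Z_t(\omega_t(e))$$
and deliver $Y_t\in\mathcal Y^N$. For $t<T$, stage $t$ produces $Z_{t+1}$ from $Y_t$ by a stochastic kernel $f_t$. There is no restriction on the size, fan-in, or internal noise of a stage. The input is $Z_1$ and the output is $Y_T$. Layered circuits and unrolled iterative decoders are examples.

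The alphabets are finite. We write $q=|\mathcal X|\ge2$ and $L=\log\max\{|\mathcal X|,|\mathcal Y|\}$.

### B. Missing Connections

At each use of the chip, the wires act independently through the channel
$$W(y|x)=\alpha\,\eta(y)+(1-\alpha)W_0(y|x),\qquad 0<\alpha<1. \tag{1}$$
With probability $\alpha$ the connection is missing, and the output is drawn from a law $\eta$ that does not depend on the input. Let $C>0$ be the Shannon capacity of $W$.

The transient model of [1] has $W_0$ noiseless and $\eta$ concentrated on an erasure symbol "?". We call this the *erasure case*; it has $C=(1-\alpha)\log q$. A binary symmetric channel with crossover probability $\alpha/2$ also has the form (1).

### C. Miswiring

A fabrication process is a probability law $\mu$ on chips. It has *landing laws* $p_{t,e}$ with *slack* $\kappa\ge0$ if the $p_{t,e}$ are probability vectors on $[N]$ and
$$\mu(\omega)\le 2^{\kappa NT}\prod_{t,e}p_{t,e}(\omega_t(e))\quad\text{for all }\omega. \tag{2}$$
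Any process that places wires independently satisfies (2) with $\kappa=0$.

Wire $(t,e)$ of a chip is *$B$-stray* if $p_{t,e}(\omega_t(e))\le 1/B$. Let $\hat\beta(\omega)$ be the fraction of the $NT$ wires that are $B$-stray.

Our main example is the *crossed-wire process*. Partition $[N]$ into bundles of size $B$. Mark each wire of each cable independently with probability $\beta$. An unmarked wire $e$ reads terminal $e$. The marked wires of each bundle are permuted among themselves, uniformly and independently.

Conditional on the marks, take $p_{t,e}$ to be the point mass at $e$ for an unmarked wire, and uniform on the bundle for a marked wire. Since $1/k!\le \mathrm e^B B^{-k}$, the conditional process satisfies (2) with $\kappa=\log \mathrm e$. For $B\ge2$, its $B$-stray wires are exactly the marked ones.

### D. Programming and Yield

A *program* is a tuple $f=(f_1,\dots,f_{T-1})$. A *design with budget $b$* is a set of at most $2^{bNT}$ programs, fixed before fabrication. The program is selected afterwards, with full knowledge of the chip, including any marks. The *throughput* is
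$$\mathsf I(\omega,f)=\max_{P_{Z_1}}I(Z_1;Y_T).$$

A chip *supports rate $R$* if some program of the design, with some encoder and decoder, conveys $\lceil RN\rceil$ uniform bits in one use with block error probability at most $1/N$. By Fano's inequality this requires
$$\max_f\mathsf I(\omega,f)\ge (N-1)R-1. \tag{3}$$
The *yield* at rate $R$ is the probability that the chip supports rate $R$.

## III. Information-Theoretic Tools

All random variables below are finite. We write $D(Q\|P)=\sum Q\log(Q/P)$ even when $P$ has total mass less than one. A divergence involving conditional laws is averaged over the conditioning variables.

### A. Contraction

The first lemma is a standard form of Shearer's inequality.

**Lemma 1.** *Let $\mathbf W$ be a product of channels of the form (1), with the same $\alpha$. For every input law $\sigma$ and every product probability law $\rho$ of full support,*
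$$D(\sigma\mathbf W\|\rho\mathbf W)\le(1-\alpha)D(\sigma\|\rho).$$

*Proof.* Each channel is an erasure channel followed by further processing. The left side is therefore at most $\mathbb E\,D(\sigma_E\|\rho_E)$, where $E$ contains each coordinate independently with probability $1-\alpha$. For $X\sim\sigma$, the chain rule and convexity give
$$D(\sigma_E\|\rho_E)\le\sum_{e\in E}D\big(P_{X_e|X_1,\dots,X_{e-1}}\,\big\|\,\rho_e\big).$$
The same sum over all $e$ equals $D(\sigma\|\rho)$. Now average over $E$. ∎

### B. Resampling the Noise

We use Marton's inequality [18]: if $\rho$ is a product probability law on $\mathcal Y^N$, then any law $\sigma$ can be coupled with $\rho$ at expected Hamming distance at most $\sqrt{N D(\sigma\|\rho)}$. Comparing entropies through such couplings is familiar from [19].

**Lemma 2.** *Suppose the law of $Y\in\mathcal Y^N$ given $X$ is a product channel. Let $V$ be any random variable, and put $\Delta=I(Y;V|X)$. Let $\hat Y$ be an output of the same channel on input $X$, with fresh independent noise. Then*
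$$I(V;Y)\le I(V;\hat Y)+N+\sqrt{N\Delta}\,\log|\mathcal Y|.$$

*Proof.* We have $D(P_{Y|X,V}\|P_{\hat Y|X,V})=\Delta$. Apply Marton's inequality for each value of $(X,V)$, and then Jensen's inequality. This couples $Y$ and $\hat Y$ at expected distance at most $\sqrt{N\Delta}$, without changing the laws of $(V,Y)$ and $(V,\hat Y)$.

Under this coupling, $I(V;Y)\le I(V;\hat Y)+H(Y|\hat Y)$. The set of disagreeing positions has entropy at most $N$. Given this set, the values of $Y$ on it have entropy at most $\sqrt{N\Delta}\log|\mathcal Y|$. ∎

### C. Predicting a Stray Wire

A small sample of the terminals suffices to estimate the law of the symbol on any stray wire.

**Lemma 3.** *Suppose $q\log q\le B$. Let $p(j)\in[0,1/B]$ satisfy $\sum_jp(j)\le1$, and for $z\in\mathcal X^N$ put*
$$\nu^z(x)=\sum_{j:\,z(j)=x}p(j).$$
*Let $S$ contain each terminal independently with probability $s=q/B$. There is a probability law $\rho^\theta$ of full support on $\mathcal X$, depending only on $p$ and $\theta=(S,z_S)$, such that*
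$$\mathbb E_S\log\frac{\nu^z(x)}{\rho^\theta(x)}\le1\quad\text{whenever }\nu^z(x)>0.$$
*Moreover, if $Z$ is independent of $S$, then $H(S,Z_S)\le2N$.*

*Proof.* Put $c_j=p(j)/s\le1/q$, and define
$$w(x)=\sum_{j\in S:\,z(j)=x}c_j,\qquad \rho^\theta(x)=\frac{1/q+w(x)}{1+\sum_{x'}w(x')}.$$
The denominator has mean at most 2, so its logarithm has mean at most 1.

Let $w_j$ be the sum $w(x)$ with its $j$th term omitted. Summing over the $j$ with $z(j)=x$ and $c_j>0$, we get
$$\mathbb E\frac{\nu^z(x)}{1/q+w(x)}\le\sum_j s\,\mathbb E\frac{c_j}{c_j+w_j}=\mathbb E\sum_{j\in S}\frac{c_j}{w(x)}\le1.$$
Jensen's inequality gives the first claim. For the second, $H(S,Z_S)\le N+Ns\log q\le2N$. ∎

## IV. General Converse

**Theorem 1.** *Consider a fabrication process satisfying (2) and a design with budget $b$. Let $r\ge1$ be an integer with*
$$q^r\log q^r\le B,\qquad (rL)^3\le T.$$
*For every $\lambda>0$, with probability at least $1-2^{-\lambda NT}$ over the chip, every program $f$ of the design satisfies*
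$$\frac{\mathsf I(\omega,f)}{N}\le(1-\hat\beta(\omega))\,C+\frac{(1-\alpha)(b+\kappa+\lambda)+8}{\alpha r}. \tag{4}$$

For large $B$ and $T\ge(L\log B)^3$, one may take
$$r=\lfloor\log_q(B/\log B)\rfloor\sim\log_qB. \tag{5}$$
We first prove an inequality whose error term does not depend on the alphabets, and then apply it to larger alphabets.

### A. Information Balance

Fix a program, and declare each wire to be either *anchored* or *free*. An anchored wire reads a prescribed terminal. A free wire $(t,e)$ has weights $p_{t,e}(j)\in[0,1/B]$ with sum at most 1.

Let $P_t(\omega_t)$ be the product of the weights $p_{t,e}(\omega_t(e))$ of the free wires if $\omega_t$ respects the anchors, and zero otherwise. Put $P(\omega)=\prod_tP_t(\omega_t)$. Let $a_t$ be the number of anchored wires in cable $t$, and $\bar a=\frac1T\sum_ta_t$.

In this subsection, different wires may have different channels from $\mathcal X$ to $\mathcal Y$. We require that each anchored wire have capacity at most $C$, and that each free wire have a channel of the form (1).

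**Proposition 1.** *Suppose $q\log q\le B$ and $L^3\le T$. Let $\omega$ have any law $Q$ with $D(Q\|P)<\infty$, and let the law of $Z_1$ depend on $\omega$ in any way. Then*
$$\alpha\,I(Z_1;Y_T\,|\,\omega)\le\alpha\,\bar aC+(1-\alpha)\frac{D(Q\|P)}{T}+7N.$$

*Proof.* Put $U=Y_T$ and $V_t=(\omega_{t+1},\dots,\omega_T,U)$, so that $V_{t-1}=(\omega_t,V_t)$. Define
$$\varphi_t=I(Y_t;V_t),\qquad \psi_t=I(Z_t;V_{t-1}),\qquad \delta_t=D(P_{\omega_t|V_t}\|P_t),$$
$$\Delta_t=I(Y_t;V_t|X_t),\qquad \Delta'_t=I(Z_{t+1};V_t|Y_t)\quad(t<T).$$

*Step 1: bounds along the pipeline.* Given $\omega$, the signals form a Markov chain. The law of $U$ given $(Y_t,\omega)$ depends only on $(Y_t,\omega_{>t})$. Hence
$$\begin{aligned}\varphi_t&\ge H(U|\omega_{>t})-H(U|Y_t,\omega_{>t})\\&\ge H(U|\omega)-H(U|Y_t,\omega)\ \ge\ I(Z_1;U|\omega).\end{aligned} \tag{6}$$
The chain rule, applied from the last cable to the first, gives
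$$\sum_t\delta_t=D(Q\|P)+I(\omega;U)\le D(Q\|P)+NL. \tag{7}$$

Since $I(Y_t;\omega|X_t)=0$ and $I(Z_{t+1};\omega|Y_t)=0$, we have
$$\Delta_t\le I(Y_t;U|X_t,\omega)=H(U|X_t,\omega)-H(U|Y_t,\omega),$$
$$\Delta'_t\le I(Z_{t+1};U|Y_t,\omega)=H(U|Y_t,\omega)-H(U|X_{t+1},\omega).$$
The last equality uses $H(U|Z_{t+1},\omega)=H(U|X_{t+1},\omega)$. These bounds telescope, so
$$\sum_t\Delta_t+\sum_{t<T}\Delta'_t\le H(U)\le NL. \tag{8}$$
Also,
$$\psi_1\le NL,\qquad \psi_{t+1}\le I(Y_t,Z_{t+1};V_t)=\varphi_t+\Delta'_t. \tag{9}$$

*Step 2: one cable.* We claim that
$$\varphi_t\le\alpha a_tC+(1-\alpha)(\psi_t+\delta_t)+3N+L\sqrt{N\Delta_t}. \tag{10}$$
Drop the index $t$ from $Z,X,Y,V$. Let $A$ and $J$ be the sets of anchored and free wires of the cable. Let $\hat Y$ be an output of the cable on $X$ with fresh noise.

Draw $S$ as in Lem. 3, independently of everything else, and put
$$\Theta=(S,Z_S),\qquad G=(\hat Y_A,\Theta).$$
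Apply Lem. 3 to each free wire, and form the products $\nu^Z=\prod_{e\in J}\nu_e^Z$ and $\rho^\Theta=\prod_{e\in J}\rho_e^\Theta$. Let $\mathbf W$ be the channel on $J$, and put $\xi=D(P_{X_J|G}\|\rho^\Theta)$.

Given $(X_J,V,G)$, the vector $\hat Y_J$ has law $\mathbf W(\cdot|X_J)$. Since $\rho^\Theta$ is determined by $G$, Lem. 1 gives
$$\begin{aligned}I(V;\hat Y_J|G)&\le D(P_{\hat Y_J|V,G}\|\rho^\Theta\mathbf W)\\&\le(1-\alpha)D(P_{X_J|V,G}\|\rho^\Theta)\\&=(1-\alpha)\big[I(V;X_J|G)+\xi\big].\end{aligned}$$
Adding $I(V;G)$, we obtain
$$I(V;\hat Y)\le\alpha I(V;G)+(1-\alpha)\big[I(V;X_J,G)+\xi\big]. \tag{11}$$
We bound the three quantities on the right.

First, $V\to X_A\to\hat Y_A$ is a Markov chain, so
$$I(V;G)\le I(X_A;\hat Y_A)+H(\Theta)\le a_tC+2N. \tag{12}$$

Second, $(X_J,G)$ is generated from $(Z,\omega_t)$ by fresh randomness, so
$$I(V;X_J,G)\le I(V;Z,\omega_t)=I(V;\omega_t)+\psi_t-I(Z;\omega_t). \tag{13}$$

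Third, the anchors are prescribed, so $G$ is generated from $Z$ alone by fresh randomness. Thus $H(X_J|G)\ge H(X_J|Z)$, and
$$\xi\le D(P_{X_J|Z}\|\nu^Z)+\sum_{e\in J}\mathbb E\log\frac{\nu_e^Z(X(e))}{\rho_e^\Theta(X(e))}.$$
Each $\nu_e^Z(X(e))$ is almost surely positive, and $S$ is independent of $(Z,X)$. By Lem. 3 the sum is at most $N$.

For fixed $z$, the measure $\nu^z$ is the image of $P_t$ under the map $\omega_t\mapsto(z(\omega_t(e)))_{e\in J}$. The log-sum inequality therefore gives
$$\xi\le D(P_{\omega_t|Z}\|P_t)+N=I(Z;\omega_t)+D(Q_t\|P_t)+N, \tag{14}$$
where $Q_t$ is the law of $\omega_t$.

When (13) and (14) are added, the term $I(Z;\omega_t)$ cancels. Since $\delta_t=I(V;\omega_t)+D(Q_t\|P_t)$, the bracket in (11) is at most $\psi_t+\delta_t+N$. Together with (12), this yields
$$I(V;\hat Y)\le\alpha a_tC+(1-\alpha)(\psi_t+\delta_t)+2N.$$
Lem. 2 now proves (10).

*Step 3: summation.* By (8) and the Cauchy–Schwarz inequality,
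$$\sum_tL\sqrt{N\Delta_t}\le N\sqrt{L^3T}\le NT.$$
By (7), (8), and (9),
$$\sum_t(\psi_t+\delta_t)\le\sum_t\varphi_t+D(Q\|P)+3NL.$$
Sum (10) over $t$, and use $L\le T$, to get
$$\alpha\sum_t\varphi_t\le\alpha T\bar aC+(1-\alpha)D(Q\|P)+7NT.$$
The proposition follows from (6). ∎

### B. Many Signals on One Chip

*Proof of Theorem 1.* Fix a program $f$, together with anchors and weights as in Sec. IV-A, and let every wire have the channel $W$.

Form a second pipeline with the same wiring and with alphabets $\mathcal X^r$ and $\mathcal Y^r$. Each stage applies $f_t$ independently to each of the $r$ components. Anchored wires have the channel $W^{\otimes r}$, of capacity $rC$. Free wires have the channel
$$\alpha\,\eta^{\otimes r}+(1-\alpha)W_0^{\otimes r},$$
so a free wire is missing for all components at once. This channel has the form (1), with the same $\alpha$.

Each component, viewed alone, passes through the original pipeline. Given $\omega$, draw the $r$ inputs independently from a law that attains $\mathsf I(\omega,f)$. Because the inputs are independent, their joint information with the output is at least the sum of the componentwise informations, which is $r\,\mathsf I(\omega,f)$.

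For $\Lambda>0$, let $\mathcal G$ be the set of wirings with
$$\mathsf I(\omega,f)>\bar aC+N\,\frac{(1-\alpha)\Lambda+7}{\alpha r}.$$
If $P(\mathcal G)>0$, let $Q$ be the normalized restriction of $P$ to $\mathcal G$, so that $D(Q\|P)=\log(1/P(\mathcal G))$. The conditions on $r$ are precisely the hypotheses of Prop. 1 for the second pipeline. It gives
$$\alpha r\,\mathbb E_Q\,\mathsf I(\omega,f)\le\alpha r\bar aC+\frac{1-\alpha}{T}\log\frac1{P(\mathcal G)}+7N.$$
Comparing with the definition of $\mathcal G$, we find
$$P(\mathcal G)\le2^{-\Lambda NT}. \tag{15}$$

Now classify chips by their set of $B$-stray wires and by the terminals read by the other wires. Within one class, anchor the other wires, and give each stray wire the weights $p_{t,e}(j)\mathbf 1\{p_{t,e}(j)\le1/B\}$. Then $\bar a=(1-\hat\beta)N$.

Take $\Lambda=b+\kappa+\lambda+1$. Any chip of the class that violates (4) with the program $f$ lies in $\mathcal G$. There are at most $2^{bNT}$ programs and $2^{NT}$ sets of stray wires. For a fixed set, the products of the landing probabilities of the anchored wires sum to at most 1 over the choices of anchors. By (2) and (15), the probability of a violation is at most
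$$2^{(\kappa+b+1)NT}\,2^{-\Lambda NT}=2^{-\lambda NT}.\qquad∎$$

## V. Capacity with Crossed Wires

We now consider the crossed-wire process, with $W$ and $\beta$ fixed. Let $N\to\infty$, with $B$ dividing $N$ and
$$B\to\infty,\qquad T/\log^3B\to\infty,\qquad\log T=o(N). \tag{16}$$
For a given sequence of budgets, the *capacity* $\mathcal C$ is the supremum of the rates at which some sequence of designs has yield tending to 1.

### A. Transiently Missing Connections

**Theorem 2.** *Assume (16). Let $b\ge1$ and $b/\log B\to c\in[0,\infty)$. Then*
$$\big(1-\beta+\min\{\beta,c\}\big)C\ \le\ \mathcal C\ \le\ \min\Big\{C,\ (1-\beta)C+\frac{1-\alpha}{\alpha}\,c\log q\Big\}.$$
*At any rate above the upper bound, the yield of every sequence of designs tends to 0. In particular, if $1\le b=o(\log B)$, then*
$$\mathcal C=(1-\beta)C.$$

*Proof.* The first cable gives $\mathsf I\le NC$. For the other upper bound, condition on the marks and apply Thm. 1 with $\lambda=1$ and $r$ as in (5). The last term of (4) tends to $\frac{1-\alpha}{\alpha}c\log q$, and $\hat\beta\to\beta$ in probability. Now use (3).

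For the lower bound, draw a codebook of $2^{\lceil RN\rceil}$ words, with entries drawn independently from a capacity-achieving input law of $W$. Put
$$k=\big\lfloor(b-1)N/\lceil\log B\rceil\big\rfloor=(c+o(1))N.$$
The program tells stage $t$ which wires of cable $t$ are marked. It also gives the terminals read by the first $k$ marked wires, or by all of them if there are fewer. This takes at most $bN$ bits per stage.

Call a wire *located* if it is unmarked or its terminal is given. Located wires read distinct, known terminals. Each stage decodes from its located wires by maximum likelihood and re-encodes the result. The final decoder treats cable $T$ in the same way.

Suppose every cable of a chip has at least $(R/C+\varepsilon)N$ located wires, for a fixed $\varepsilon>0$. The random coding exponent is positive at rates below capacity [20, Ch. 5]. Hence the end-to-end error probability of this chip, averaged over codebooks, is at most $T2^{-\gamma N}$, where $\gamma>0$ does not depend on the chip. By averaging and Markov's inequality, for any law on such chips there is a single codebook with yield at least
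$$1-NT2^{-\gamma N}\to1. \tag{17}$$

Finally, with probability at least $1-T\exp(-2\varepsilon^2N)\to1$, every cable has at most $(\beta+\varepsilon)N$ marks. If $R/C<\min\{1,1-\beta+c\}$ and $\varepsilon$ is small, these chips have enough located wires. ∎

In the erasure case, for $c\le\beta$, the gain from programming lies between $(1-\alpha)c\log q$ and $\frac{1-\alpha}{\alpha}c\log q$. The factor $1/\alpha$ cannot be removed in general.

**Proposition 2.** *In the setting of Thm. 2, consider the erasure case with $\beta=1$, $q\ge3$, and $0<c\le\alpha$. Then*
$$\frac1{\mathrm e}\cdot\frac{1-\alpha}{\alpha}\,c\log(q-1)\ \le\ \mathcal C\ \le\ \frac{1-\alpha}{\alpha}\,c\log q.$$

*Proof.* The upper bound is Thm. 2. For the lower bound, put
$$m=\lfloor1/\alpha\rfloor,\qquad k=\min\big\{N,\ \lfloor mbN/\lceil\log B\rceil\rfloor\big\}=(mc+o(1))N.$$
Reserve one symbol of $\mathcal X$ to mean "erased". Write codewords over the other $q-1$ symbols on the first $k$ terminals.

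A stage whose index is not a multiple of $m$ copies its inputs to its outputs, replacing "?" by the reserved symbol. Every $m$th stage is told where the $k$ code symbols arrive, and it decodes and re-encodes. The program has at most $(T/m)k\lceil\log B\rceil\le bNT$ bits.

Between decodings, the symbols survive independently with probability at least $(1-\alpha)^m$. Random coding as above achieves every rate below $mc(1-\alpha)^m\log(q-1)$. The function $m\alpha(1-\alpha)^{m-1}$ increases on $[\frac1{m+1},\frac1m]$, so it is at least $(\frac m{m+1})^m\ge1/\mathrm e$. ∎

### B. Permanently Missing Connections

Suppose instead that each wire is removed once and for all, independently with probability $\alpha$, and that the remaining wires are noiseless. The set of removed wires is then part of the chip. Random relay maps, as in network coding [21], now make miswiring harmless.

**Theorem 3.** *If $\log T=o(N)$, the capacity with permanently missing connections is $(1-\alpha)\log q$ for every $\beta$ and $B$. It is achieved with budget $b=0$.*

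*Proof.* The converse follows by counting the surviving wires of one cable.

For achievability, choose the encoder and all stage maps $\mathcal Y^N\to\mathcal X^N$ as independent uniformly random functions. With probability tending to 1, every cable keeps at least $(1-\alpha-\varepsilon)N$ wires. Fix such a chip, and consider two distinct messages.

As long as their signals have not merged, the two messages put independent uniform vectors on the terminals of the next cable. The surviving wires read distinct terminals, so the signals merge there with probability at most $q^{-(1-\alpha-\varepsilon)N}$. The expected fraction of messages that share their output with another message is thus at most
$$2^{\lceil RN\rceil}\,T\,q^{-(1-\alpha-\varepsilon)N}.$$
This is exponentially small for $R<(1-\alpha-\varepsilon)\log q$. Averaging and Markov's inequality give one choice of maps whose yield tends to 1. ∎

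The equivalence of permanent and transient failures, proved in [1] for density evolution, therefore does not extend to the capacity of miswired pipelines.

## VI. Consequences for Manufacturing

### A. Yield Analysis

A manufacturer might try to exceed capacity by discarding chips and keeping those whose crossings happen to be favorable. To first order in the exponent, this does no better than keeping the chips with few crossings. Let $d(\cdot\|\cdot)$ denote binary relative entropy.

**Theorem 4.** *Assume (16), transiently missing connections, $0<\beta<1$, and $1\le b=o(\log B)$. For $(1-\beta)C<R<C$, the largest yield of any design at rate $R$ is*
$$2^{-NT\,[\,d(1-R/C\,\|\,\beta)+o(1)\,]}.$$

*Proof.* Put $\beta_R=1-R/C\in(0,\beta)$, and fix a small $\varepsilon>0$.

Apply Thm. 1 conditional on the marks, with $\lambda=\sqrt{\log B}$ and $r$ as in (5). The last term of (4) tends to 0. By (3), for large $N$, a chip that supports rate $R$ either violates (4) or has $\hat\beta\le\beta_R+\varepsilon$. By the Chernoff bound, the yield is at most
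$$2^{-\lambda NT}+2^{-NT\,d(\beta_R+\varepsilon\|\beta)}.$$
The first term is negligible because $\lambda\to\infty$.

Conversely, the event that every cable has exactly $\lfloor(\beta_R-\varepsilon)N\rfloor$ marks has probability $2^{-NT[d(\beta_R-\varepsilon\|\beta)+o(1)]}$. Conditional on this event, (17) gives a design with yield tending to 1. Let $\varepsilon\to0$. ∎

### B. Self-Assembled Circuits

Consider a circuit with an input layer and $T$ further layers, each of $n$ nodes. Every non-input node has $d$ incoming wires, attached independently and uniformly to the preceding layer, as in [11]. Every wire has the channel (1).

**Theorem 5.** *Fix $d$ and $W$. There is a constant $K$ such that the following holds for large $n$ and $T\ge(L\log n)^3$, with probability at least $1-2^{-dnT}$ over the wiring. For every assignment of functions $\mathcal Y^d\to\mathcal X$ to the individual nodes, and every input law, the mutual information between the first and last layers is at most $Kn/\log n$.*

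*In particular, conveying $k$ bits through such a circuit with error probability at most $1/2$ requires width $n=\Omega(k\log k)$, whatever the encoder and decoder.*

*Proof.* The circuit is a pipeline with $N=dn$, in which only $n$ terminals of each cable are used. Every wire is $n$-stray, and $\kappa=0$. The set of all assignments of node functions is a design with the constant budget $b=|\mathcal Y|^d(\log q)/d$.

Apply Thm. 1 with $B=n$, $\lambda=1$, and $r$ as in (5). The last layer is a function of $Y_T$, which gives the first claim. Fano's inequality then gives $k/2-1\le Kn/\log n$, and the second claim follows. ∎

With exact wiring and small noise, unrolling Taylor's memory [4] preserves $k$ bits in width $O(k)$. Random wiring thus forces at least a logarithmic redundancy, even with encoded inputs and outputs and with every gate chosen after assembly.

## VII. Conclusion

We have bounded the information that a deep feed-forward circuit can carry when its connections are both transiently missing and miswired. For crossed wires and a programming budget $1\le b=o(\log B)$, the bound determines the capacity and the yield exponent exactly. In this regime, it is optimal to identify the crossed wires and ignore them.

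Three questions remain open. For budgets proportional to $\log B$, our bounds determine the order of the gain but not, in general, its exact value. For gates of bounded fan-in, the bound $O(n/\log n)$ uses only the number of possible programs and may be far from tight. Finally, our converse concerns hardware in which each cable is fabricated separately and traversed once. It does not cover iterative decoders that reuse a cable, where a crossing can be undone by traversing it in reverse.

## References

[1] L. Chang, A. Chatterjee, and L. R. Varshney, "Performance of LDPC decoders with missing connections," arXiv:1605.00317, 2016.

[2] P. Elias, "Computation in the presence of noise," *IBM J. Res. Develop.*, vol. 2, 1958.

[3] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton Univ. Press, 1956.

[4] M. G. Taylor, "Reliable information storage in memories designed from unreliable components," *Bell Syst. Tech. J.*, vol. 47, 1968.

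[5] S. Winograd and J. D. Cowan, *Reliable Computation in the Presence of Noise*. MIT Press, 1963.

[6] J. R. Heath, P. J. Kuekes, G. S. Snider, and R. S. Williams, "A defect-tolerant computer architecture: Opportunities for nanotechnology," *Science*, vol. 280, 1998.

[7] A. Makur, "Coding theorems for noisy permutation channels," arXiv:2007.07507, 2020.

[8] J. Tang and Y. Polyanskiy, "Capacity of noisy permutation channels," arXiv:2111.00559, 2021.

[9] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] U. Niesen, C. Fragouli, and D. Tuninetti, "On the capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[11] A. Makur, E. Mossel, and Y. Polyanskiy, "Broadcasting on random directed acyclic graphs," arXiv:1811.03946, 2018.

[12] A. Mozeika, D. Saad, and J. Raymond, "Noisy random Boolean formulae: A statistical physics perspective," arXiv:1003.3806, 2010.

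[13] J. Tang, D. Wang, Y. Polyanskiy, and G. Wornell, "Defect tolerance: Fundamental limits and examples," arXiv:1610.02578, 2016.

[14] N. Pippenger, G. D. Stamoulis, and J. N. Tsitsiklis, "On a lower bound for the redundancy of reliable networks with noisy gates," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[15] A. Krishna and G. Zémor, "Tradeoffs on the volume of fault-tolerant circuits," arXiv:2510.03057, 2025.

[16] D. Aharonov, M. Ben-Or, R. Impagliazzo, and N. Nisan, "Limitations of noisy reversible computation," arXiv:quant-ph/9611028, 1996.

[17] K.-M. Chung, S. Guo, Q. Liu, and L. Qian, "Tight quantum time-space tradeoffs for function inversion," in *Proc. FOCS*, 2020.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[19] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

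[20] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[21] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.
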